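\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{construction}[equation]{Construction}
\newtheorem{notation}[equation]{Notation}
\newtheorem{example}[equation]{Example}
\newtheorem{remark}[equation]{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\I}{\mathfrak{I}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\BH}{\mathrm{B}}
\newcommand{\Gm}{G_{\min}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
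\newcommand{\id}{\mathrm{id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\newcommand{\define}[1]{\emph{\textbf{#1}}}

\title{A non-commutative Bayes' theorem for arbitrary normal states on von Neumann algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a normal completely positive unital map between arbitrary von Neumann algebras has a Bayesian inverse with respect to an arbitrary normal state. Earlier criteria require either finite dimensions or faithful states. We give two criteria. The first is a trace-norm inequality, imposed at all matrix levels. The second is a modular covariance condition together with the bound $T(VV^*)\le1$, where $V$ is a compressed Stinespring operator and $T$ is a canonical operator-valued weight. The map $a\mapsto T(VaV^*)$ is the least completely positive solution of Bayes' rule. This formula yields all Bayesian inverses and decides when there is only one. We deduce a Kraus formula for type I factors, a version of Takesaki's theorem for non-faithful states, and a criterion for general $C^*$-algebras with inverses valued in the bidual. The Jones--Kosaki index occurs as an instance of the obstruction.
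\end{abstract}

\tableofcontents

\section{Introduction and outline}

Bayes' rule reverses a stochastic process once a prior has been chosen. In classical probability, the events that the prior excludes can simply be discarded. In quantum probability they cannot, because the support of a state need not be central, and a channel may carry coherences between the support and its complement. Pure states already have such supports. The following notion of reversal is the one studied by Parzygnat and Russo~\cite{PR}. We write CP for completely positive, and CPU for completely positive and unital.

\begin{definition}
Let $F:\B\to\A$ be a normal CPU map of von Neumann algebras and $\omega$ a normal state on $\A$. Put $\xi:=\omega\circ F$. A linear map $G:\A\to\B$ is a \define{Bayes map} for $(F,\omega)$ if
\begin{equation}\label{eq:bayes}
\xi\big(G(a)b\big)=\omega\big(aF(b)\big)\qquad\forall\;a\in\A,\ b\in\B.
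\end{equation}
A CPU Bayes map is a \define{Bayesian inverse}. It is not required to be normal.
\end{definition}

The existence problem has been solved in two situations. In finite dimensions, the main theorem of~\cite{PR} reduces it to a positive completion problem for a Choi matrix. For matrix algebras, Bayes' rule fixes two blocks $\mathfrak A$ and $\mathfrak B$ of that matrix, and an inverse exists precisely when
\begin{equation}\label{eq:PR}
\mathfrak A^*=\mathfrak A\qquad\text{and}\qquad\tr_{\A}\big(\mathfrak B^*\hat{\mathfrak A}\mathfrak B\big)\le q^\perp.
\end{equation}
Here $q$ is the support of $\xi$, the hat denotes the pseudoinverse, and $\tr_\A$ is a partial trace. Giorgetti, Parzygnat, Ranallo, and Russo~\cite{GPRR} connected this theorem to modular theory, still in finite dimensions. For faithful states on general von Neumann algebras, an inverse exists precisely when $F$ intertwines the modular groups. This is due to Accardi and Cecchini~\cite{AC} (see also~\cite{AD}). The recent infinite-dimensional treatment of Karmakar and Parzygnat~\cite{KP} concerns the Petz map and also assumes faithfulness.

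Our main result, Theorem~\ref{thm:main}, solves the problem with no restriction on the algebras or on the supports. It gives two equivalent criteria. When the states have density matrices $\rho_\omega$ and $\rho_\xi$, the first one reads
\[
\big\|(\id_n\otimes F)(b)\,(1_n\otimes\rho_\omega)\big\|_1\le\big\|b\,(1_n\otimes\rho_\xi)\big\|_1\qquad\forall\;n\ge1,\ b\in M_n(\B).
\]
This inequality replaces both conditions in~\eqref{eq:PR}, and it makes no reference to supports.

The second criterion is constructive. We keep the part of the Stinespring dilation of $F$ that is generated by the support of $\omega$. This gives a contraction $V$ and a von Neumann algebra $\M$ containing $V\A V^*$ and the image of $\B$. A necessary covariance condition, which we call the modular condition, then determines an operator-valued weight $T$ from $\M$ to $\B$. The possibly unbounded operator $\I:=T(VV^*)$ is the only remaining obstruction. A CP Bayes map exists if and only if $\I$ is bounded, and a Bayesian inverse exists if and only if $\I\le1$. In the latter case, the Bayesian inverses are exactly the maps
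\[
a\mapsto T(VaV^*)+N(a),\qquad N\text{ CP},\quad N(1)=1-\I.
\]
In particular, for $\A\ne\C$ the sufficient condition for uniqueness given in~\cite{PR} is also necessary.

Several ingredients come from earlier work. The modular condition is modelled on the matrix case in~\cite[Section~5]{GPRR}, and the proof of its necessity adapts the argument for faithful states. Bhat and Chongdar~\cite[Theorem~3.4]{BC} proved that a partially specified map has a least CP completion whenever it has any. Thus the existence of a least CP Bayes map, given that there is one, follows from their theorem. What we add is the existence criterion and the formula in terms of $(F,\omega)$. The unitary group used to build $T$ is of the kind that appears in Wirth's Tomita correspondences~\cite{Wi}, and we pass from it to $T$ by theorems of Connes~\cite{Co} and Haagerup~\cite{Ha}. Finally, the map $b\rho_\xi\mapsto F(b)\rho_\omega$ has been studied for faithful states. It is contractive under modular covariance~\cite[Section~7.2]{JX}, and it can be unbounded otherwise~\cite{LZ}.

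Section~\ref{sec:background} fixes notation and states the results from modular theory that we use. Section~\ref{sec:examples} presents two examples that a general criterion has to account for. Section~\ref{sec:main} contains the main theorem, followed by applications to type I factors, subfactors, and conditional expectations. Section~\ref{sec:cstar} treats $C^*$-algebras. Appendix~\ref{app} proves two elementary lemmas on unbounded operators.

\section{Supports, modular theory, and operator-valued weights}
\label{sec:background}

\begin{notation}
Until Section~\ref{sec:cstar}, the data $F,\omega,\xi$ are as in the introduction. The supports of $\omega$ and $\xi$ are $p\in\A$ and $q\in\B$, and $z$ is the central support of $q$. The states are faithful on the corners $\A_0:=p\A p$ and $\B_0:=q\B q$. We write $\sigma^\omega$ and $\sigma^\xi$ for their modular groups on these corners. Since $\omega(F(q^\perp))=0$, we have $pF(q^\perp)p=0$. Hence the \define{corner map}
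\[
F_0:\B_0\to\A_0,\qquad F_0(b):=pF(b)p,
\]
is CPU and state-preserving.

The GNS spaces and vectors of $\omega$ and $\xi$ are $(H,\Omega)$ and $(H_\xi,\Xi)$, and we suppress the representations. The algebra $z\B$ acts faithfully on $H_\xi$. The spaces $pH$ and $qH_\xi$ are the GNS spaces of the corners, with modular operators $\Delta_\omega$ and $\Delta_\xi$. Let $\A'$ be the commutant of $\A$ on $H$. Then $\overline{\A'\Omega}=pH$, and restriction identifies $\A'$ with the commutant of $\A_0$ on $pH$. The state $\omega':=\ip{\Omega}{\cdot\,\Omega}$ is faithful on $\A'$, and $\sigma^{\omega'}_{-t}(y)=\Delta_\omega^{it}y\Delta_\omega^{-it}$ on $pH$.

Inner products are linear in the second variable. The KMS identity is used in the form $\omega(x\sigma^\omega_{-i}(a))=\omega(ax)$, for $x\in\A_0$ and entire $a\in\A_0$.
\end{notation}

For $g\in\B$, taking $b=g^*$ shows that
\begin{equation}\label{eq:null}
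\xi(gb)=0\quad\forall\;b\in\B\qquad\iff\qquad qg=0.
\end{equation}
So~\eqref{eq:bayes} is a condition on $qG(\cdot)$ alone, and it determines $qG(\cdot)$. In particular, every Bayes map satisfies $qG(1)=q$.

\begin{definition}
The pair $(F,\omega)$ satisfies the \define{modular condition} if
\begin{enumerate}
\item[(M1)] $p$ commutes with $F(b)$ for every $b\in\B_0$, and
\item[(M2)] $F_0\circ\sigma^\xi_t=\sigma^\omega_t\circ F_0$ for every $t\in\mathbb R$.
\end{enumerate}
\end{definition}

\begin{definition}
For a positive functional $\varphi$ on a $C^*$-algebra, set $\|c\|_{1,\varphi}:=\sup_{\|x\|\le1}|\varphi(xc)|$. If $\varphi$ has a density matrix $\rho$, this is the trace norm of $c\rho$. We write $\varphi_n:=\tr\otimes\varphi$ for functionals and $F_n:=\id\otimes F$ for maps on $n\times n$ matrices. The pair $(F,\omega)$ satisfies the \define{trace-norm inequality at level $n$} if
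\begin{equation}\label{eq:L1}
\|F_n(b)\|_{1,\omega_n}\le\|b\|_{1,\xi_n}\qquad\forall\;b\in M_n(\B).
\end{equation}
\end{definition}

We abbreviate ``normal, semifinite, and faithful'' to n.s.f. The extended positive cone $\widehat\N_+$ of a von Neumann algebra $\N$ consists of the additive, positively homogeneous, lower semicontinuous maps $m:\N_*^+\to[0,\infty]$. It contains $\N_+$, and we write $\varphi(m)$ for $m(\varphi)$. For $\N\subseteq\M$, an operator-valued weight is an additive, positively homogeneous map $T:\M_+\to\widehat\N_+$ with $T(b^*xb)=b^*T(x)b$ for $b\in\N$. It extends to an $\N$-bimodule map on the span $\mathfrak m_T$ of the positive elements with bounded image. Ordinary weights are the case $\N=\C$.

The next three results are standard. They can be found in~\cite[Chapters~VIII and~IX]{Ta}.

\begin{lemma}\label{lem:centralizer}
Let $\Phi$ be an n.s.f.\ weight on $\M$. A projection $e\in\M$ lies in the centralizer of $\Phi$, meaning that $\sigma^\Phi$ fixes it, if and only if $\Phi$ is invariant under conjugation by $2e-1$. In that case the following hold.
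\begin{enumerate}[i.]
\item $\Phi(x)=\Phi(exe)+\Phi(e^\perp xe^\perp)$ for $x\ge0$. The restriction of $\Phi$ to $e\M e$ is n.s.f., and its modular group is the restriction of $\sigma^\Phi$.
\item If $y\in\mathfrak m_\Phi$, then $ey,ye\in\mathfrak m_\Phi$ and $\Phi(ey)=\Phi(ye)$.
\item If $e$ also lies in the centralizer of an n.s.f.\ weight $\Phi'$ that agrees with $\Phi$ on $e\M e$, then the Connes cocycle satisfies $(D\Phi':D\Phi)_t\,e=e$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Connes~\cite{Co}]\label{thm:connes}
Let $\M$ act on $K$, and let $\omega'$ be a faithful normal state on $\M'$ with GNS vector $\Omega'$. Let $D$ be an injective positive self-adjoint operator with $D^{it}yD^{-it}=\sigma^{\omega'}_{-t}(y)$ for all $y\in\M'$ and $t\in\mathbb R$. Then $D$ is the spatial derivative $d\Phi/d\omega'$ of a unique n.s.f.\ weight $\Phi$ on $\M$. This weight satisfies $\sigma^\Phi_t(x)=D^{it}xD^{-it}$. Whenever $y\Omega'\mapsto y\eta$ extends to a bounded operator $R_\eta$, one has
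\[
\Phi(R_\eta R_\eta^*)=\|D^{1/2}\eta\|^2,
\]
where the right side is $\infty$ if $\eta$ is outside the domain of $D^{1/2}$.
\end{theorem}

\begin{theorem}[Haagerup~\cite{Ha}]\label{thm:haagerup}
Let $\N\subseteq\M$, and let $\psi$ be an n.s.f.\ weight on $\N$. Then $T\mapsto\psi\circ T$ is a bijection from the n.s.f.\ operator-valued weights $\M_+\to\widehat\N_+$ onto the n.s.f.\ weights on $\M$ whose modular group extends $\sigma^\psi$.
\end{theorem}

\section{Examples of obstructions to Bayesian inference}
\label{sec:examples}

In this section $\A=\BH(H_A)$, $\B=\BH(H_B)$, and $F(b)=W^*(b\otimes1)W$ for an isometry $W:H_A\to H_B\otimes\widetilde\E$. The predual map is $F_*(x)=\tr_{\widetilde\E}(WxW^*)$. As in~\cite{PR}, equation~\eqref{eq:bayes} becomes
\begin{equation}\label{eq:bayesdensity}
\rho_\xi G(a)=F_*(\rho_\omega a)\qquad\forall\;a\in\A.
\end{equation}
We use orthonormal bases $(g_k)$ of $H_A$ and $(f_l)$ of $H_B$, and we put $E_{jk}:=\kb{g_j}{g_k}$.

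\subsection{A three-level system with infinitely many outcomes}

In finite dimensions Bayes maps always exist, and a $*$-preserving one can be modified off the support to become CP~\cite[Section~5]{PR}. Both statements fail in general.

Let $H_A$ have basis $g_0,g_1,g_2$, let $H_B$ have basis $(f_l)_{l\ge0}$, and let $\widetilde\E$ have orthonormal basis $(\varepsilon_l,\varepsilon'_l)_{l\ge1}$. Given strictly positive probability vectors $(r_l),(s_l),(t_l)$ indexed by $l\ge1$, set
\[
Wg_0:=\sum_l\sqrt{t_l}\,f_0\otimes\varepsilon_l,\qquad
Wg_1:=\sum_l\sqrt{s_l}\,f_l\otimes\varepsilon_l,\qquad
Wg_2:=\sum_l\sqrt{r_l}\,f_l\otimes\varepsilon'_l,
\]
and take $\rho_\omega:=\frac12(E_{11}+E_{22})$.

\begin{proposition}\label{prop:ex1}
This pair satisfies the modular condition. It has a Bayes map if and only if $\sum_l s_lt_l/(r_l+s_l)^2<\infty$, and then it has a unital $*$-preserving one. With $\Sigma:=\sum_l t_l/(r_l+s_l)$, it has a CP Bayes map if and only if $\Sigma<\infty$, and a Bayesian inverse if and only if $\Sigma\le1$.
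\end{proposition}

For $r=s=t$ there is no Bayes map at all. For $r_l=t_l=2^{-l}$ and $s_l=3\cdot4^{-l}$, there is a unital $*$-preserving Bayes map but no CP one.

\subsection{A depolarizing channel with a coherent vacuum}

Fix $d\ge2$. Let $H_A$ have basis $g_0,\dots,g_d$, let $H_B$ have basis $f_0,\dots,f_{d+1}$, and let $\widetilde\E$ have orthonormal basis $(\varepsilon_{kl})$ with $1\le k\le d$ and $1\le l\le d+1$. Set
\[
Wg_0:=\frac1{\sqrt d}\sum_{k=1}^df_0\otimes\varepsilon_{kk},\qquad
Wg_k:=\frac1{\sqrt{d+1}}\sum_{l=1}^{d+1}f_l\otimes\varepsilon_{kl}\quad(k\ge1),
\]
and take $\rho_\omega:=\frac1d\sum_{k\ge1}E_{kk}$.

\begin{proposition}\label{prop:ex2}
This pair has a unital $(d-1)$-positive Bayes map, and it satisfies~\eqref{eq:L1} for all $n\le d-1$. It has no Bayesian inverse.
\end{proposition}

So no fixed matrix level decides existence, even among finite-dimensional algebras. Both propositions are proved in Section~\ref{sec:special}, once the main theorem is available.

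\section{A quantum Bayes' theorem for von Neumann algebras}
\label{sec:main}

\subsection{Bayes maps and the modular condition}

We begin with the constraints that come from the corner $\B_0$.

\begin{proposition}\label{prop:necessary}
If $G$ is a Bayes map and $a\mapsto qG(a)q$ is $*$-preserving, then $(F,\omega)$ satisfies the modular condition.
\end{proposition}

\begin{proof}
Since $\omega(p^\perp aF(b))=0$ for all $a$ and $b$, equation~\eqref{eq:null} gives $qG(p^\perp a)=0$. Taking adjoints yields $qG(ap^\perp)q=0$ for all $a$. For $b\in\B_0$, it follows that
\[
\omega\big(ap^\perp F(b)\big)=\xi\big(qG(ap^\perp)q\,b\big)=0.
\]
The choice $a=F(b)^*$ gives $p^\perp F(b)p=0$. The same holds for $b^*$, which proves (M1).

Let $C:qH_\xi\to pH$ be defined by $Cb\Xi=F_0(b)\Omega$ for $b\in\B_0$. It is a contraction by the Kadison--Schwarz inequality. By~\eqref{eq:bayes} and the hypothesis, $C^*a\Omega=qG(a)q\,\Xi$ for $a\in\A_0$. Both $F_0$ and $qG(\cdot)q$ preserve adjoints, so the closed Tomita operators satisfy $CS_\xi\subseteq S_\omega C$ and $C^*S_\omega\subseteq S_\xi C^*$. Taking adjoints in the second inclusion gives $CS_\xi^*\subseteq S_\omega^*C$. Hence $C\Delta_\xi\subseteq\Delta_\omega C$, and therefore $C\Delta_\xi^{it}=\Delta_\omega^{it}C$. Applying this to $b\Xi$ proves (M2).
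\end{proof}

Next we relate Bayes maps to the trace-norm inequality. The CP map produced in the second part takes values in $\BH(H_\xi)$, and not necessarily in $\B$.

\begin{proposition}\label{prop:row}
\leavevmode
\begin{enumerate}[i.]
\item If $G$ is a Bayes map with $\|G_n\|\le1$, then~\eqref{eq:L1} holds at level $n$.
\item If~\eqref{eq:L1} holds at every level, then there are a Bayes map $R:\A\to q\B$ and a CP map $\Gamma:\A\to\BH(H_\xi)$ such that $\Gamma(1)\le1$ and $q\Gamma(a)=R(a)$ on $H_\xi$ for all $a$.
\end{enumerate}
\end{proposition}

\begin{proof}
Summing~\eqref{eq:bayes} over matrix entries gives
\begin{equation}\label{eq:amplified}
\omega_n\big(aF_n(b)\big)=\xi_n\big(G_n(a)b\big)\qquad\forall\;a\in M_n(\A),\ b\in M_n(\B)
\end{equation}
for every Bayes map $G$. This proves i.

For ii, fix $a\in M_n(\A)$. By~\eqref{eq:L1}, the assignment $\xi_n(\,\cdot\,b)\mapsto\omega_n(aF_n(b))$ is a well-defined functional of norm at most $\|a\|$ on a subspace of $M_n(\B)_*$. The Hahn--Banach theorem provides $g\in M_n(\B)$ with $\|g\|\le\|a\|$ and $\xi_n(gb)=\omega_n(aF_n(b))$ for all $b$. By~\eqref{eq:null} for $\xi_n$, this equation determines $(1_n\otimes q)g$. For $n=1$ we obtain a linear Bayes map $R(a):=qg$ with $R(1)=q$. For general $n$, equation~\eqref{eq:amplified} then forces $R_n(a)=(1_n\otimes q)g$. Thus $R$ is completely contractive.

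By the factorization theorem for complete contractions~\cite[Theorem~8.4]{Pa}, there are a unital representation $\kappa$ of $\A$ and contractions $W_1,W_2$ such that $R(a)=W_1^*\kappa(a)W_2$ on $H_\xi$. In particular $W_1^*W_2=q$. For $h\in qH_\xi$ we get
\[
\|W_1h-W_2h\|^2\le2\|h\|^2-2\re\ip{W_1h}{W_2h}=0.
\]
So $W_1q=W_2q$, and $\Gamma:=W_2^*\kappa(\cdot)W_2$ has the required properties.
\end{proof}

\subsection{The dual weight and Bayesian inversion}

We now build the object that takes the place of the Choi matrix.

\begin{construction}
Write $F(b)=\widetilde V^*\widetilde\pi(b)\widetilde V$ on $H$, where $\widetilde\pi$ is a normal unital representation and $\widetilde V$ is an isometry. Let $K$ be the closed span of $\widetilde\pi(\B)\widetilde VpH$, and let $\pi$ be the restriction of $\widetilde\pi$ to $K$. Define $V:H\to K$ to be $\widetilde V$ followed by the projection onto $K$. Put $v:=Vp$ and $e:=vv^*$. Then
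\begin{equation}\label{eq:dilation}
V^*\pi(b)v=F(b)p,\qquad v^*v=p,\qquad\pi(q)v=v,
\end{equation}
where the last identity comes from $pF(q^\perp)p=0$. So $e$ is a projection and $e\le\pi(q)$. The first identity shows that $(K,\pi,V)$ does not depend on the chosen dilation, up to unitary equivalence.

We have $\pi(z)=1$ by~\eqref{eq:dilation}, and the vector $v\Omega$ induces $\xi$. Hence $\ker\pi=z^\perp\B$, and we identify $\pi(\B)$ with $z\B$ when it occurs as the range of an operator-valued weight.

The triple $(K,\pi,v)$ is the minimal Stinespring dilation of $pF(\cdot)p$ on $pH$. By Arveson's commutant lifting theorem~\cite[Theorem~1.3.1]{Ar}, the formula
\[
\pi'(y)\pi(b)vh:=\pi(b)vyh
\]
defines a normal unital representation of $\A'$ that commutes with $\pi(\B)$. It is faithful because $\pi'(y)v\Omega=vy\Omega$. By~\eqref{eq:dilation} we have $V^*\pi'(y)=yV^*$ for all $y$, and hence $\pi'(y)V=Vy$. Set
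\[
\M:=\pi'(\A')'.
\]
Then $\M$ contains $\pi(\B)$ and $V\A V^*$, and $e\M e=v\A_0v^*$. We regard $\omega'$ as a state on $\M'=\pi'(\A')$. An \define{intertwiner} is a bounded operator $x:H\to K$ with $\pi'(y)x=xy$ for all $y\in\A'$. The operators $\pi(b)Va$ are examples.
\end{construction}

\begin{lemma}\label{lem:qV}
If (M1) holds, then $\pi(q)V=v$.
\end{lemma}

\begin{proof}
For $b\in\B$, equation~\eqref{eq:dilation} and (M1) give
\[
V^*\pi(q)\pi(b)v=F(qbq)p=pF(qbq)p=v^*\pi(b)v.
\]
Hence $V^*\pi(q)=v^*$ on $K$.
\end{proof}

\begin{proposition}\label{prop:weight}
Assume (M2), and put $s:=2e-1$. There is a unique n.s.f.\ operator-valued weight $T$ from $\M$ to $\pi(\B)\cong z\B$ such that
\begin{equation}\label{eq:adapted}
\xi\big(T(vav^*)\big)=\omega(a)\quad\text{and}\quad\xi\big(T(sxs)\big)=\xi\big(T(x)\big)\qquad\forall\;a\in\A_+,\ x\in\M_+.
\end{equation}
It satisfies $T(e)=q$.
\end{proposition}

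\begin{proof}
\emph{Existence.} Choose an n.s.f.\ weight on $(z-q)\B(z-q)$, and let $\psi$ be its orthogonal sum with $\xi$. Then $\psi$ is an n.s.f.\ weight on $z\B$ with $q$ in its centralizer, and $\psi(q\cdot q)=\xi$. In particular $\sigma^\psi$ extends $\sigma^\xi$. For $b,c\in z\B$ and $h,k\in pH$, we have
\[
\ip{\pi(b)vh}{\pi(c)vk}=\ip{h}{F_0(qb^*cq)k}.
\]
Together with (M2), this shows that
\begin{equation}\label{eq:group}
D^{it}\pi(b)vh:=\pi\big(\sigma^\psi_t(b)\big)v\Delta_\omega^{it}h
\end{equation}
defines a strongly continuous unitary group on $K$. By Stone's theorem, it defines an injective positive self-adjoint operator $D$. Directly from~\eqref{eq:group},
\[
D^{it}\pi'(y)D^{-it}=\pi'\big(\sigma^{\omega'}_{-t}(y)\big),\qquad
D^{it}\pi(b)D^{-it}=\pi\big(\sigma^\psi_t(b)\big),\qquad
D^{it}eD^{-it}=e.
\]
By the first relation and Theorem~\ref{thm:connes}, $D=d\Phi/d\omega'$ for an n.s.f.\ weight $\Phi$ on $\M$. By the second and Theorem~\ref{thm:haagerup}, $\Phi=\psi\circ T$ for an n.s.f.\ operator-valued weight $T$. Note that
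\begin{equation}\label{eq:xiT}
\xi\big(T(x)\big)=\Phi\big(\pi(q)x\pi(q)\big)\qquad\forall\;x\in\M_+.
\end{equation}
By the third relation, $e$ lies in the centralizer of $\Phi$. Since $s$ commutes with $\pi(q)$, the second identity in~\eqref{eq:adapted} follows.

If $x$ is an intertwiner, then $R_{x\Omega}$ is the restriction of $x$ to $pH$. Theorem~\ref{thm:connes} therefore gives
\begin{equation}\label{eq:spatial}
\Phi(xpx^*)=\|D^{1/2}x\Omega\|^2.
\end{equation}
For $x=va$ with $a\in\A_0$, this reads $\Phi(vaa^*v^*)=\|\Delta_\omega^{1/2}a\Omega\|^2=\omega(aa^*)$. This proves the first identity in~\eqref{eq:adapted}.

\emph{The value at $e$.} The isometry $qH_\xi\to K$ given by $b\Xi\mapsto\pi(b)v\Omega$ intertwines $\Delta_\xi^{it}$ with $D^{it}$. Let $c\in\B q$, and put $b:=qc\in\B_0$. Applying~\eqref{eq:spatial} to $x=\pi(c^*)v=\pi(b^*)v$ gives
\[
\xi\big(c^*T(e)c\big)=\|\Delta_\xi^{1/2}b^*\Xi\|^2=\xi(b^*b)=\xi(c^*qc).
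\]
The vectors $c\Xi$ are dense in $H_\xi$. By Lemma~\ref{lem:dense}, $T(e)$ is bounded, and then the same equation shows that $T(e)=q$.

\emph{Uniqueness.} Let $T'$ be another such weight, and put $\Phi':=\psi\circ T'$. The modular group of $\Phi'$ extends $\sigma^\psi$, so it fixes $\pi(q)$. By Lemma~\ref{lem:centralizer},
\[
\Phi'(x)=\xi\big(T'(x)\big)+\Phi'\big(\pi(q)^\perp x\pi(q)^\perp\big).
\]
Both terms are unchanged when $x$ is replaced by $sxs$. Thus $e$ lies in the centralizer of $\Phi'$. Moreover, $\Phi'=\Phi$ on $e\M e=v\A_0v^*$. So the cocycle $w_t:=(D\Phi':D\Phi)_t$ satisfies $w_te=e$. It also commutes with $\pi(\B)$, because the two modular groups restrict to the same automorphism group of $\pi(\B)$. Therefore $w_t$ fixes every vector $\pi(b)vh$, and $w_t=1$. This gives $\Phi'=\Phi$, and hence $T'=T$.
\end{proof}

\begin{definition}
Suppose that $(F,\omega)$ satisfies the modular condition. We call $T$ the \define{dual weight} of the pair, and
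\[
\I:=T(VV^*)\in\widehat{(z\B)}_+
\]
its \define{Bayes index}. If $\I$ is bounded, then $V\A V^*\subseteq\mathfrak m_T$, and we define
\[
\Gm:\A\to z\B\subseteq\B,\qquad\Gm(a):=T(VaV^*).
\]
\end{definition}

We keep the notation $\psi,\Phi,D$ from the preceding proof.

\begin{lemma}\label{lem:Gmin}
If the modular condition holds and $\I$ is bounded, then $\Gm$ is a normal CP Bayes map with $\Gm(1)=\I$.
\end{lemma}

\begin{proof}
Normality is inherited from $T$. For finite families $a_j\in\A$ and $b_j\in\B$, put $x:=\sum_j\pi(b_j^*)Va_j^*$. Then
\begin{equation}\label{eq:GminCP}
\sum_{j,k}b_j^*\,\Gm(a_j^*a_k)\,b_k=T(xx^*)\ge0,
\end{equation}
so $\Gm$ is CP.

Now let $a\in\A$ and $b\in\B$, and put $y:=\pi(q)VaV^*\pi(bq)$. This element lies in $\pi(q)\mathfrak m_T\pi(q)$. By~\eqref{eq:xiT}, that space is contained in $\mathfrak m_\Phi$, and $\Phi=\xi\circ T$ on it. Thus $\xi(\Gm(a)b)=\Phi(y)$. Lemma~\ref{lem:qV} shows that $y=vaV^*\pi(bq)$. Hence $ey=y$, and $ye=vaF(b)v^*$ by~\eqref{eq:dilation}. Since $e$ lies in the centralizer of $\Phi$,
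\[
\xi\big(\Gm(a)b\big)=\Phi(ey)=\Phi(ye)=\omega\big(aF(b)\big).\qedhere
\]
\end{proof}

The next lemma is the central estimate. It says that the dual weight lies below every CP solution of Bayes' rule, and it does not assume that $\I$ is bounded.

\begin{lemma}\label{lem:domination}
Assume the modular condition. Let $R:\A\to q\B$ be a Bayes map, and let $\Gamma:\A\to\BH(H_\xi)$ be a CP map with $q\Gamma(\cdot)=R(\cdot)$. For finite families $a_j\in\A$ and $c_j\in\B q$, put $x:=\sum_j\pi(c_j^*)Va_j^*$. Then
\begin{equation}\label{eq:domination}
\xi\big(T(xx^*)\big)\le\sum_{j,k}\ip{c_j\Xi}{\Gamma(a_j^*a_k)c_k\Xi}.
\end{equation}
\end{lemma}

\begin{proof}
Since $\Gamma$ is CP, the formula $[a\otimes c,a'\otimes c']:=\ip{c\Xi}{\Gamma(a^*a')c'\Xi}$ defines a positive semidefinite sesquilinear form on the algebraic tensor product of $\A$ and $\B q$. The right side of~\eqref{eq:domination} is $[\mathbf t,\mathbf t]$, where $\mathbf t:=\sum_ja_j\otimes c_j$.

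\emph{Step 1: the left side.} By comparison of projections, there are partial isometries $u_i\in\A p$ whose range projections are mutually orthogonal and sum to the central support of $p$. That projection acts as the identity on $H$, so $xx^*=\sum_i(xu_i)p(xu_i)^*$. Also $\pi(q)x=x$. Normality of $\Phi$, together with~\eqref{eq:xiT} and~\eqref{eq:spatial}, gives
\begin{equation}\label{eq:sum}
\xi\big(T(xx^*)\big)=\sum_i\|D^{1/2}\eta_i\|^2,\qquad\eta_i:=xu_i\Omega\in\pi(q)K.
\end{equation}

\emph{Step 2: matrix elements of $D$.} Let $\mathcal D$ be the span of the vectors $\pi(\beta)v\alpha\Omega$ with $\alpha\in\A_0$ and $\beta\in\B_0$ entire. It is dense in $\pi(q)K$, because $\pi(qb)v=\pi(qbq)v$ and entire elements are strongly dense. By~\eqref{eq:group}, it is invariant under $D^{it}$ and consists of entire vectors for this group. In particular,
\[
D\pi(\beta)v\alpha\Omega=\pi\big(\sigma^\xi_{-i}(\beta)\big)v\,\sigma^\omega_{-i}(\alpha)\Omega.
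\]
For $u\in\A p$ and $c\in\B q$, we obtain
\begin{equation}\label{eq:key}
\begin{aligned}
\ip{\pi(c^*)Vu\Omega}{D\pi(\beta)v\alpha\Omega}
&=\omega\big(u^*F(c\,\sigma^\xi_{-i}(\beta))\,p\,\sigma^\omega_{-i}(\alpha)\big)&&\text{by \eqref{eq:dilation}}\\
&=\omega\big(\alpha u^*F(c\,\sigma^\xi_{-i}(\beta))\big)&&\text{by KMS in $\A_0$}\\
&=\xi\big(R(\alpha u^*)\,c\,\sigma^\xi_{-i}(\beta)\big)&&\text{by \eqref{eq:bayes}}\\
&=\xi\big(\beta R(\alpha u^*)c\big)&&\text{by KMS in $\B_0$}\\
&=[u\alpha^*\otimes\beta^*,1\otimes c]&&\text{since $\beta R=\beta\Gamma$.}
\end{aligned}
\end{equation}
The KMS identities apply because $u^*F(\cdot)p\in\A_0$ and $R(\cdot)c\in\B_0$.

\emph{Step 3: the estimate.} Fix a finite set $I$ of indices. For each $i\in I$, choose a vector $\zeta_i=\sum_k\pi(\beta_{ik})v\alpha_{ik}\Omega$ in $\mathcal D$, and put $\mathbf s_i:=\sum_ku_i\alpha_{ik}^*\otimes\beta_{ik}^*$. Using~\eqref{eq:key} with $u=a_j^*u_i$ and $c=c_j$ gives
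\[
\ip{\eta_i}{D\zeta_i}=\sum_{j,k}\ip{\beta_{ik}^*\Xi}{\Gamma(\alpha_{ik}u_i^*a_j)c_j\Xi}=[\mathbf s_i,\mathbf t].
\]
Using it with $u=\alpha_{il}$ and $c=\beta_{il}^*$ gives
\[
\ip{\zeta_i}{D\zeta_i}=\sum_{k,l}\ip{\beta_{ik}^*\Xi}{\Gamma(\alpha_{ik}\alpha_{il}^*)\beta_{il}^*\Xi}\ge[\mathbf s_i,\mathbf s_i],
\]
where the inequality holds because $u_i^*u_i\le1$ and $\Gamma$ is CP. For $i\ne i'$ we have $u_i^*u_{i'}=0$, and hence $[\mathbf s_i,\mathbf s_{i'}]=0$. With $\mathbf s:=\sum_{i\in I}\mathbf s_i$, it follows that
\[
\sum_{i\in I}\Big(2\re\ip{\eta_i}{D\zeta_i}-\ip{\zeta_i}{D\zeta_i}\Big)\le2\re[\mathbf s,\mathbf t]-[\mathbf s,\mathbf s]\le[\mathbf t,\mathbf t].
\]
Take the supremum over each $\zeta_i$ separately. Lemma~\ref{lem:variational} then gives $\sum_{i\in I}\|D^{1/2}\eta_i\|^2\le[\mathbf t,\mathbf t]$. Since $I$ was arbitrary, the claim follows from~\eqref{eq:sum}.
\end{proof}

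\begin{theorem}[A Bayes' theorem for von Neumann algebras]\label{thm:main}
Let $F:\B\to\A$ be a normal CPU map between arbitrary von Neumann algebras, and let $\omega$ be any normal state on $\A$. The following are equivalent.
\begin{enumerate}[i.]
\item $(F,\omega)$ has a normal Bayesian inverse.
\item $(F,\omega)$ has a Bayesian inverse.
\item The trace-norm inequality~\eqref{eq:L1} holds at every level.
\item The modular condition holds and $\I\le1$.
\end{enumerate}
Moreover, the solutions of~\eqref{eq:bayes} are described as follows.
\begin{enumerate}[(a)]
\item A CP Bayes map exists if and only if the modular condition holds and $\I$ is bounded. The CP Bayes maps are then exactly the maps $\Gm+N$ with $N:\A\to\B$ CP and $qN(1)=0$. The least norm of such a map is $\|\I\|$.
\item When i--iv hold, the Bayesian inverses are exactly the maps $\Gm+N$ with $N$ CP and $N(1)=1-\I$. There is only one if and only if $\I=1$ or $\A=\C$.
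\end{enumerate}
\end{theorem}

\begin{proof}
We begin with (a). Sufficiency of the two conditions is Lemma~\ref{lem:Gmin}. Conversely, let $G$ be a CP Bayes map. The modular condition holds by Proposition~\ref{prop:necessary}. Apply Lemma~\ref{lem:domination} with $R=qG(\cdot)$ and with $\Gamma$ the action of $G(\cdot)$ on $H_\xi$. The choice $x=\pi(c^*)V$ gives
\[
\xi(c^*\I c)\le\xi\big(c^*G(1)c\big)\qquad\forall\;c\in\B q.
\]
By Lemma~\ref{lem:dense}, $\I\le zG(1)$. So $\I$ is bounded, and we may put $N:=G-\Gm$. Combining~\eqref{eq:GminCP} with~\eqref{eq:domination} gives
\[
\sum_{j,k}\ip{c_j\Xi}{N(a_j^*a_k)c_k\Xi}\ge0.
\]
The vectors $c\Xi$ are dense and $z\B$ acts faithfully on $H_\xi$, so $zN$ is CP. The map $z^\perp N=z^\perp G$ is CP as well, and hence so is $N$. Finally, $qN(\cdot)=0$ by~\eqref{eq:null}.

In the other direction, let $N$ be CP with $qN(1)=0$. The Schwarz inequality gives $qN(a)N(a)^*q\le\|N\|\,\|a\|^2qN(1)q=0$. So $qN(\cdot)=0$, and $\Gm+N$ is a CP Bayes map. Its norm is $\|\I+N(1)\|$, which is least for $N=0$. This proves (a).

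\noindent(i$\Rightarrow$ii) There is nothing to prove.

\noindent(ii$\Rightarrow$iii) CPU maps are completely contractive, so the first part of Proposition~\ref{prop:row} applies.

\noindent(iii$\Rightarrow$iv) Take $R$ and $\Gamma$ from Proposition~\ref{prop:row}. On $H_\xi$ we have $qR(\cdot)q=q\Gamma(\cdot)q$, and $\B_0$ acts faithfully there. So $qR(\cdot)q$ is $*$-preserving, and Proposition~\ref{prop:necessary} gives the modular condition. Lemma~\ref{lem:domination} now yields $\xi(c^*\I c)\le\ip{c\Xi}{\Gamma(1)c\Xi}\le\|c\Xi\|^2$ for $c\in\B q$. By Lemma~\ref{lem:dense}, $\I\le z\le1$.

\noindent(iv$\Rightarrow$i) Since $\Gm$ is a Bayes map, $q\I=q$. By (a), for each normal state $\varphi$ on $\A$ the map
\begin{equation}\label{eq:inverse}
a\mapsto\Gm(a)+\varphi(a)(1-\I)
\end{equation}
is a normal Bayesian inverse.

The description in (b) follows from (a) and the identity $q(1-\I)=0$. If $\I=1$, then $N(1)=0$ and so $N=0$. If $\A=\C$, there is only one unital linear map. In all other cases, two distinct normal states $\varphi$ give distinct maps~\eqref{eq:inverse}.
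\end{proof}

\subsection{Special cases and applications}
\label{sec:special}

The index gives no obstruction when one of the supports is central.

\begin{corollary}
If $p$ is central in $\A$ or $q$ is central in $\B$, then a Bayesian inverse exists if and only if the modular condition holds. In that case $\I=q$.
\end{corollary}

\begin{proof}
Assume the modular condition. If $p$ is central, then it acts as the identity on $H$, so $V=v$. If $q$ is central, then $\pi(q)=1$, so $V=v$ by Lemma~\ref{lem:qV}. Either way $\I=T(e)=q$. Now apply Theorem~\ref{thm:main}.
\end{proof}

For $p=1$ and $q=1$, this is the theorem of Accardi and Cecchini. For commutative algebras the modular condition is automatic, and one recovers the existence of classical posteriors.

We next compute the index for type I factors of any dimension. Let $F(b)=W^*(b\otimes1)W$ as in Section~\ref{sec:examples}. Write $\rho_\omega=\sum_k\mu_k\kb{g_k}{g_k}$ and $\rho_\xi=\sum_l\nu_l\kb{f_l}{f_l}$, where the sums run over the non-zero eigenvalues only. Since $(q\otimes1)Wp=Wp$, there are vectors $w_{kl}\in\widetilde\E$ with $Wg_k=\sum_lf_l\otimes w_{kl}$. For $\lambda>0$, let $\E_\lambda$ be the closed span of the $w_{kl}$ with $\mu_k/\nu_l=\lambda$. Let $\E$ be the closed span of all the $w_{kl}$.

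\begin{proposition}\label{prop:typeI}
The modular condition holds if and only if $W(\ker\rho_\omega)$ is orthogonal to $qH_B\otimes\E$ and the spaces $\E_\lambda$ are mutually orthogonal. In that case, choose an orthonormal basis $(\varepsilon_\alpha)$ of $\E$ with $\varepsilon_\alpha\in\E_{\lambda_\alpha}$, and define $L_\alpha:H_B\to H_A$ by $L_\alpha f:=W^*(f\otimes\varepsilon_\alpha)$. Then
\[
\I=\sum_\alpha\lambda_\alpha L_\alpha^*L_\alpha,\qquad\text{and}\qquad\Gm(a)=\sum_\alpha\lambda_\alpha L_\alpha^*aL_\alpha\quad\text{if $\I$ is bounded.}
\]
\end{proposition}

\begin{proof}
By normality, it is enough to test (M1) and (M2) on the operators $b=\kb{f_l}{f_{l'}}$. For $g\in H_A$ we have
\[
\ip{g}{F(b)g_{k'}}=\ip{Wg}{f_l\otimes w_{k'l'}}.
\]
Taking $g\in\ker\rho_\omega$ identifies (M1) with the first orthogonality condition. For $g=g_k$ the right side is $\ip{w_{kl}}{w_{k'l'}}$. Condition (M2) says that this number vanishes unless $(\nu_l/\nu_{l'})^{it}=(\mu_k/\mu_{k'})^{it}$ for all $t$. That is the second orthogonality condition.

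The GNS space has the form $H=H_A\otimes H_1$, with $\A'=1\otimes\BH(H_1)$. Using the dilation $W\otimes1$, we find $K=H_B\otimes\E\otimes H_1$ and $\M=\BH(H_B\otimes\E)\otimes1$. We drop the factor $H_1$. Then $V=(1\otimes P_\E)W$, where $P_\E$ is the projection onto $\E$, and $e=\sum_k\kb{Wg_k}{Wg_k}$. Consider the n.s.f.\ operator-valued weight
\[
T'(x):=\sum_\alpha\lambda_\alpha\,(1\otimes\langle\varepsilon_\alpha|)\,x\,(1\otimes|\varepsilon_\alpha\rangle).
\]
Let $Q_\mu$ be the projection onto the closed span of the vectors $f_l\otimes\varepsilon_\alpha$ with $\nu_l\lambda_\alpha=\mu$. Then $\xi(T'(x))=\sum_\mu\mu\tr(Q_\mu xQ_\mu)$. The vector $Wg_k$ lies in the range of $Q_{\mu_k}$. Hence $e$ commutes with every $Q_\mu$, and $\xi(T'(vav^*))=\sum_k\mu_k\ip{g_k}{ag_k}=\omega(a)$. So $T'$ satisfies~\eqref{eq:adapted}, and $T'=T$ by Proposition~\ref{prop:weight}. Evaluating it at $VaV^*$ gives both formulas.
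\end{proof}

\begin{remark}
For matrix algebras, the sums above are finite, so $\I$ is bounded whenever it is defined. The block $\mathfrak A$ in~\eqref{eq:PR} is the Choi matrix of $qG(\cdot)q$ for any Bayes map $G$. By Proposition~\ref{prop:necessary} and Lemma~\ref{lem:Gmin}, it is self-adjoint exactly when the modular condition holds. The least positive completion of the Choi matrix has remaining block $\mathfrak B^*\hat{\mathfrak A}\mathfrak B$, by the Schur complement criterion. By Theorem~\ref{thm:main}(a), this completion is the Choi matrix of $\Gm$. Therefore
\[
\I=q+\tr_\A\big(\mathfrak B^*\hat{\mathfrak A}\mathfrak B\big).
\]
So the equivalence of ii and iv specializes to~\eqref{eq:PR}, and Proposition~\ref{prop:typeI} evaluates the partial trace there without a pseudoinverse.
\end{remark}

We can now return to the examples of Section~\ref{sec:examples}.

\begin{proof}[Proof of Proposition~\ref{prop:ex1}]
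Here $\mu_1=\mu_2=\frac12$, $\nu_l=\frac12(r_l+s_l)$, and $q^\perp=\kb{f_0}{f_0}$. The vectors $w_{1l}=\sqrt{s_l}\,\varepsilon_l$ and $w_{2l}=\sqrt{r_l}\,\varepsilon'_l$ are mutually orthogonal, and $Wg_0\in f_0\otimes\widetilde\E$. By Proposition~\ref{prop:typeI}, the modular condition holds and $\I=q+\Sigma\,q^\perp$. Theorem~\ref{thm:main} gives the two claims involving $\Sigma$.

Equation~\eqref{eq:bayesdensity} says that $qG(E_{11})$, $qG(E_{22})$, and $qG(E_{10})$ are respectively
\[
\sum_l\frac{s_l}{r_l+s_l}\kb{f_l}{f_l},\qquad\sum_l\frac{r_l}{r_l+s_l}\kb{f_l}{f_l},\qquad\sum_l\frac{\sqrt{s_lt_l}}{r_l+s_l}\kb{f_l}{f_0},
\]
and that $qG$ vanishes on the other matrix units. The third operator is bounded exactly when its coefficients are square summable. If they are, take these three operators as $G(E_{11})$, $G(E_{22})$, and $G(E_{10})$. Set $G(E_{01}):=G(E_{10})^*$ and $G(E_{00}):=q^\perp$, and send the remaining matrix units to zero. This is a unital $*$-preserving Bayes map.
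\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ex2}]
Here $q^\perp=\kb{f_0}{f_0}$ and $\rho_\xi=q/(d+1)$, so the only eigenvalue ratio is $\lambda=(d+1)/d$. By Proposition~\ref{prop:typeI}, the modular condition holds and $\I=\lambda F_*(1)=q+\lambda q^\perp$. Since $\lambda>1$, there is no Bayesian inverse.

Put $\gamma:=\sqrt{(d+1)/d^3}$. For $j,k\ge1$, define
\[
G(E_{jk}):=\delta_{jk}\,q/d,\qquad G(E_{k0})=G(E_{0k})^*:=\gamma\kb{f_k}{f_0},\qquad G(E_{00}):=q^\perp.
\]
This map is unital and satisfies~\eqref{eq:bayesdensity}. A map between matrix algebras is $n$-positive exactly when its Choi matrix is non-negative on vectors of Schmidt rank at most $n$. Consider a vector $\sum X_{kl}\,g_k\otimes f_l$ with $\operatorname{rank}X\le d-1$, and put $S:=\sum_{k,l\ge1}|X_{kl}|^2$. The rank bound gives $|\sum_{k=1}^dX_{kk}|^2\le(d-1)S$. So the quadratic form of the Choi matrix takes the value
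\[
\frac Sd+2\gamma\re\Big(\overline{X_{00}}\sum_{k=1}^dX_{kk}\Big)+|X_{00}|^2\ge\Big(\frac1d-\gamma^2(d-1)\Big)S=\frac S{d^3}\ge0.
\]
Thus $G$ is $(d-1)$-positive. For $n\le d-1$, the map $G_n$ is positive and unital, and hence contractive. Proposition~\ref{prop:row} gives~\eqref{eq:L1} at these levels.
\end{proof}

These examples show that covariance of the corner map need not be enough. The next result identifies exactly the corner maps for which the modular condition always is enough.

\begin{proposition}\label{prop:corner}
\leavevmode
\begin{enumerate}[i.]
\item If $(F,\omega)$ satisfies the modular condition and $F_0$ is a $*$-homomorphism, then $T(1)=z$ and a Bayesian inverse exists.
\item Let $F_0:\B_0\to\A_0$ be any normal CPU map and $\omega_0$ a faithful normal state such that $\xi_0:=\omega_0\circ F_0$ is faithful and (M2) holds. Let $T_0$ be the dual weight of $(F_0,\omega_0)$. Then there is a pair $(F,\omega)$ with $\B=M_2(\B_0)$ that satisfies the modular condition, has corner $(F_0,\omega_0)$, and has index $\I=\operatorname{diag}(1,T_0(1))$. It has a Bayesian inverse only if $F_0$ is a $*$-homomorphism.
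\end{enumerate}
\end{proposition}

\begin{proof}
For i, let $b\in\B_0$. Then $v^*\pi(b)^*e^\perp\pi(b)v=F_0(b^*b)-F_0(b)^*F_0(b)=0$. The ranges of the operators $\pi(b)v$ span a dense subspace of $\pi(q)K$, so $e=\pi(q)$. Choose partial isometries $u_i\in\B q$ with $\sum_iu_iu_i^*=z$. Then $1=\sum_i\pi(u_i)e\pi(u_i)^*$ in $\M$, and hence $T(1)=\sum_iu_iT(e)u_i^*=z$. Since $VV^*\le1$, we get $\I\le1$.

For ii, use the subscript $0$ for the objects constructed from $(F_0,\omega_0)$. Put $P:=\operatorname{diag}(e_0,1)\in M_2(\M_0)$, and define
\[
\A:=PM_2(\M_0)P,\qquad F(b):=P(\id\otimes\pi_0)(b)P.
\]
Let $\omega$ be the vector state of $(v_0\Omega_0,0)$. Its support is $p=\operatorname{diag}(e_0,0)$, and $p\A p\cong\A_0$. We have $\xi(b)=\xi_0(b_{11})$, so $q=\operatorname{diag}(1,0)$. Also $F(\operatorname{diag}(b,0))=\operatorname{diag}(v_0F_0(b)v_0^*,0)$. Thus the modular condition holds, and the corner is $(F_0,\omega_0)$.

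The vector $v_0\Omega_0$ is cyclic for $\M_0$, so $H=P(K_0\oplus K_0)$. It follows that $K=K_0\oplus K_0$ and that $V$ is the inclusion. Every element of $\A'$ is the restriction of some $y\in M_2(\M_0)'$, and $\pi'$ sends it to $y$. Hence $\M=M_2(\M_0)$. The restriction of $T$ to $\pi(q)\M\pi(q)\cong\M_0$ is an n.s.f.\ operator-valued weight to $\B_0$ that satisfies~\eqref{eq:adapted} for $(F_0,\omega_0)$. By uniqueness, it is $T_0$. In terms of the matrix units of $\B$, we have $VV^*=P=e+\pi(E_{21})\pi(q)\pi(E_{12})$. Therefore $\I=\operatorname{diag}(1,T_0(1))$.

Finally, $T_0(1)=1+T_0(1-e_0)$. If $\I\le1$, then $e_0=1$ by faithfulness. In that case $v_0$ is unitary, and $F_0=v_0^*\pi_0(\cdot)v_0$ is multiplicative.
\end{proof}

\begin{example}[The Jones--Kosaki index]
In part ii, let $F_0=\mathbb E$ be a faithful normal conditional expectation of a factor $\B_0$ onto a subfactor $\A_0$. Condition (M2) holds by~\cite{Ta72}. The space $K_0$ is the GNS space of $\xi_0$. If $J$ is its modular conjugation, then $\M_0'=J\A_0J$, so $\M_0$ is the basic construction. Equation~\eqref{eq:group} gives $D=\Delta_{\xi_0}$. With $\mathbb E':=J\mathbb E(J\cdot J)J$, this says that
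\[
\frac{d(\xi_0\circ T_0)}{d\omega'}=\frac{d\xi_0}{d(\omega'\circ\mathbb E')}.
\]
This relation characterizes the operator-valued weight $(\mathbb E')^{-1}$, whose value at $1$ is by definition Kosaki's index of $\mathbb E'$~\cite{Ko}. That index equals the index of $\mathbb E$. So the pair constructed above has $\I=\operatorname{diag}(1,\operatorname{Ind}\mathbb E)$. It has a CP Bayes map exactly when $\mathbb E$ has finite index, and the least norm of such a map is $\operatorname{Ind}\mathbb E$.
\end{example}

When $F$ is an inclusion, we obtain a form of Takesaki's theorem~\cite{Ta72} for arbitrary normal states. A finite-dimensional version is in~\cite[Section~4]{GPRR}. Other criteria for expectations that preserve non-faithful weights appear in~\cite{BL}.

\begin{corollary}
Let $\B\subseteq\A$ be a unital inclusion of von Neumann algebras, and let $\omega$ be a normal state on $\A$. The following are equivalent.
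\begin{enumerate}[i.]
\item There is a CP $\B$-bimodule map $\mathbb E:\A\to\B$ with $\mathbb E(1)=z$ and $\omega\circ\mathbb E=\omega$.
\item The projection $p$ commutes with $q\B q$, and $p\B p$ is invariant under $\sigma^\omega$.
\end{enumerate}
The map $\mathbb E$ is then unique and normal. In particular, if $\B$ is a factor, then ii holds if and only if there is an $\omega$-preserving conditional expectation onto $\B$.
\end{corollary}

\begin{proof}
Let $F$ be the inclusion, so that $p\le q$. Under (M1), $F_0$ is a state-preserving isomorphism of $\B_0$ onto the von Neumann subalgebra $p\B p$ of $\A_0$. By the KMS characterization of the modular group, (M2) is then equivalent to invariance of $p\B p$. So ii is the modular condition.

A map as in i satisfies $\xi(\mathbb E(a)b)=\omega(\mathbb E(ab))=\omega(ab)$. It is therefore a CP Bayes map, and ii follows from Proposition~\ref{prop:necessary}.

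Conversely, assume ii. Taking $\widetilde V=1$, we see that $V$ is the projection of $H$ onto the $\B$-invariant subspace $K$. Thus $VV^*=1$ and $Vb=\pi(b)V$. Proposition~\ref{prop:corner} gives $\I=z$, and $\Gm$ is $\B$-bimodular because $T$ is. Setting $b=1$ in~\eqref{eq:bayes} shows that $\Gm$ preserves $\omega$. For any $\mathbb E$ as in i, the map $\mathbb E-\Gm$ is CP by Theorem~\ref{thm:main}(a). It vanishes at $1$, so it is zero.
\end{proof}

\section{A quantum Bayes' theorem for general \texorpdfstring{$C^*$}{C*}-algebras}
\label{sec:cstar}

The trace-norm inequality makes sense without normality or support projections. It therefore gives a criterion that can be checked inside the $C^*$-algebras themselves. States are extended normally to the biduals.

\begin{theorem}[A Bayes' theorem for $C^*$-algebras]
Let $F:\B\to\A$ be a CPU map of unital $C^*$-algebras, let $\omega$ be any state on $\A$, and put $\xi:=\omega\circ F$. The following are equivalent.
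\begin{enumerate}[i.]
\item There is a CPU map $G:\A\to\B^{**}$ satisfying~\eqref{eq:bayes}.
\item The inequality~\eqref{eq:L1} holds at every level.
\item The pair $(F^{**},\omega)$ satisfies the modular condition, and its Bayes index is at most $1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i$\Rightarrow$ii) By Goldstine's theorem, the seminorms in~\eqref{eq:L1} do not change when their defining suprema are taken over the unit balls of the biduals. The inequality now follows from~\eqref{eq:amplified}.

\noindent(ii$\Rightarrow$iii) The two sides of~\eqref{eq:L1} for $F^{**}$ are seminorms on $M_n(\B^{**})$. By the Cauchy--Schwarz and Kadison--Schwarz inequalities, both are dominated by the seminorm $b\mapsto\sqrt n\,\xi_n(b^*b)^{1/2}$. The subspace $M_n(\B)$ is dense for this seminorm, by Kaplansky's theorem. So~\eqref{eq:L1} holds for $(F^{**},\omega)$, and Theorem~\ref{thm:main} applies.

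\noindent(iii$\Rightarrow$i) Restrict a Bayesian inverse of $(F^{**},\omega)$ to $\A$.
\end{proof}

\begin{example}
The bidual in i cannot be replaced by $\B$, even for commutative algebras. Let $F:C[0,2]\to C[0,1]\oplus C[1,2]$ be restriction, and let $\omega$ be given by normalized Lebesgue measure. Condition iii holds because the algebras are commutative. A Bayes map with values in $\B$ would send $1\oplus0$ to a continuous function that agrees almost everywhere with the indicator of $[0,1]$, which is impossible. We do not address this additional question of continuity.
\end{example}

\appendix
\section{Two lemmas on unbounded positive operators}
\label{app}

\begin{lemma}\label{lem:dense}
Let $\N$ be a von Neumann algebra acting on a Hilbert space, let $m\in\widehat\N_+$, and let $y\in\N_+$. Write $\varphi_\eta:=\ip{\eta}{\cdot\,\eta}$. If $m(\varphi_\eta)\le\varphi_\eta(y)$ for a dense set of vectors $\eta$, then $m\in\N_+$ and $m\le y$.
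\end{lemma}

\begin{proof}
The map $\eta\mapsto\varphi_\eta$ is norm continuous and $m$ is lower semicontinuous, so the inequality holds for every $\eta$. Each $\varphi\in\N_*^+$ is a norm-convergent sum of functionals $\varphi_\eta$. Additivity and lower semicontinuity then give $m(\varphi)\le\varphi(y)$. Hence $m$ extends to a bounded positive functional on $\N_*$, that is, to an element of $\N_+$.
\end{proof}

\begin{lemma}\label{lem:variational}
Let $D$ be an injective positive self-adjoint operator. Let $\mathcal D$ be a subspace of its domain that is invariant under every $D^{it}$. For every $\eta$ in the closure of $\mathcal D$,
\[
\|D^{1/2}\eta\|^2\le\sup_{\zeta\in\mathcal D}\Big(2\re\ip{\eta}{D\zeta}-\ip{\zeta}{D\zeta}\Big),
\]
where either side may be infinite.
\end{lemma}

\begin{proof}
A closed subspace that is invariant under every $D^{it}$ reduces $D$, so we may assume that $\mathcal D$ is dense. The closure of $(1+D)\mathcal D$ is also such a subspace. It is therefore invariant under $(1+D)^{-1}$, and so it contains $\mathcal D$. Thus $(1+D)\mathcal D$ is dense, which means that $\mathcal D$ is a core for $D$.

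The expression inside the supremum is continuous in the graph norm, so $\zeta$ may range over the whole domain of $D$. At $\zeta=1_{[0,n]}(D)\eta$ its value is $\|D^{1/2}1_{[0,n]}(D)\eta\|^2$. These numbers increase to $\|D^{1/2}\eta\|^2$.
\end{proof}

\end{document}
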